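\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newcommand\N{\mathbb{N}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Buffer Allocation Under Insensitive Load Balancing:\\ The Price of Not Knowing the Arrival Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under insensitive load balancing with Poisson arrivals, the best way to divide $L$ buffer slots among $N$ servers of unequal speeds depends on the arrival rate. We ask how much is lost by dividing the slots without knowing this rate. The price of an allocation is the supremum, over all arrival rates, of the ratio between its loss probability and that of the best allocation of $L$ slots for that rate. In the worst case over the speeds and over $L$, we show that the low-traffic optimum has price exactly $e^{N-1}$, and that rounding the proportional allocation by the Sainte-Lagu\"e method has price exactly $2^{N-1}$. For two servers, the best achievable worst-case price is $1/\Omega\approx1.763$, where $\Omega e^\Omega=1$. For $N$ servers, it lies between $\gamma^{N-1}$ and $250\,\gamma^N$ for an explicit constant $\gamma\approx1.374$, and the upper bound is achieved by a rule with square-root safety margins.
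\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} Load balancing, buffer allocation, product-form queueing model, robustness, apportionment}

\section{Introduction}

The buffers of a server cluster are often configured before the demand is known. Consider the algorithm of Bonald, Jonckheere, and Prouti\`ere~\cite{BJP04}, which places each incoming job in a free buffer slot chosen uniformly at random. The buffer lengths are its only parameters, so they are the only means of favoring fast servers. Van der Boor and Comte~\cite{BC21} studied how a fixed number of slots should be divided to minimize the loss probability. For two servers, they proved that the answer moves from an allocation proportional to the speeds to a uniform one as the arrival rate grows. Their numerical results also show that a poor choice can cost orders of magnitude.

These results seem to require an operator to estimate the arrival rate and to reallocate slots when it changes. We ask whether this is necessary: how close to optimal can one allocation be at all arrival rates simultaneously? It is not clear in advance that any uniform guarantee exists, because the optimal allocations at different rates can differ by a constant fraction of all slots, and the loss probability can be exponentially sensitive to the allocation. We show that there is a guarantee depending only on the number of servers. We find the best one exactly for two servers, and up to a universal factor in general.

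\paragraph*{Related work on insensitive load balancing}

The closest work is~\cite{BC21}, which also discusses larger clusters. It locates the optimal allocation but does not bound the cost of using an allocation at a rate for which it was not designed. Jonckheere and Prabhu~\cite{JP18} derive many-server asymptotics of the loss probability, mainly for identical servers. We start from the same integral representation as they do, a device used for closed networks by McKenna and Mitra~\cite{MM82}. Comte~\cite{C19} extends the algorithm to jobs with assignment constraints. We know of no earlier comparison with the optimal allocation that is uniform in the arrival rate, the speeds, and the number of slots.

\paragraph*{Additional related work}

Other algorithms for heterogeneous servers are studied in~\cite{BMT26,LY25}, and resource allocation in closed networks with known parameters in~\cite{SY88}. Our criterion is a relative regret in the sense of robust optimization~\cite{KY97}. The two rounding methods that we compare are classical in apportionment~\cite{BY82}, and square-root safety margins are familiar from the dimensioning of many-server queues~\cite{HW81}. The proofs use economies of scale in the Erlang loss model~\cite{SW81}, an inequality of Teicher~\cite{T55}, and a one-sided form of the classical square-root approximation of the Poisson distribution (see~\cite{M69} for such approximations). We include short proofs of the versions that we need.

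\paragraph*{Contributions}

We assume Poisson arrivals and compare allocations of the same number of slots under the algorithm above. The \emph{price} of an allocation is the worst ratio, over all arrival rates, between its loss probability and the optimal one. For clusters of $N\ge2$ servers, we obtain the following results.
\begin{itemize}
\item The allocations that are optimal in low traffic have price at most $e^{N-1}$. Another rounding of the proportional allocation has price at most $2^{N-1}$. Both bounds are sharp, and no rounding of the proportional allocation has a better worst case than the second (Theorem~\ref{theo:proportional}).
\item For $N=2$, the best worst-case price is exactly $1/\Omega\approx1.763$ (Theorem~\ref{theo:two}).
\item For every $N$, the best worst-case price lies between $\gamma^{N-1}$ and $250\,\gamma^N$, where $\gamma\approx1.374$ is given by~\eqref{eq:gamma} (Theorem~\ref{theo:general}). In the worst case, an exponential price is therefore unavoidable, and proportional rules are exponentially worse than the best rule.
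\end{itemize}
The upper bounds hold for all speeds and any number of slots, and the rules are explicit. The lower bounds on the price use clusters with many slots and one dominant server, at arrival rates below the total capacity.

\paragraph*{Organization of the paper}

Section~\ref{sec:model} defines the model and the price. Section~\ref{sec:performance} bounds the price from both sides by quantities attached to individual servers. Section~\ref{sec:proportional} treats proportional allocations. Sections~\ref{sec:two} and~\ref{sec:general} study the best rule for two servers and for any number of servers, and Section~\ref{sec:ccl} concludes. Estimates on the Poisson distribution are deferred to the appendix.

\section{Heterogeneous server cluster}\label{sec:model}

\subsection{Load balancing and queueing model}

We use the model and notation of~\cite{BC21}. There are $N\ge2$ servers, with speeds $\mu_1\ge\dots\ge\mu_N>0$ that sum to one, and $L\ge1$ slots. An \emph{allocation} is a vector $\ell\in\N^N$ with $|\ell|=\ell_1+\dots+\ell_N=L$, where $\N=\{0,1,2,\dots\}$. Server~$i$ can hold $\ell_i$ jobs, including those in service. Arrivals form a Poisson process with rate~$\lambda$. An arriving job takes a uniformly chosen free slot, and is lost if there is none. Job sizes are independent and identically distributed with unit mean, and servers apply processor-sharing. If the sizes are exponential, first-come-first-served can be used instead.

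The vector $x$ that counts the free slots of each server has a product-form stationary distribution~\cite{BJP04,BC21}. The loss probability is $\beta(\lambda,\ell)=1/G(\lambda,\ell)$, where
\begin{equation}\label{eq:G}
G(\lambda,\ell)=\sum_{x\le\ell}\lambda^{-|x|}M(x),
\qquad
M(x)=|x|!\prod_{i=1}^N\frac{\mu_i^{x_i}}{x_i!}.
\end{equation}
This formula is the only property of the queueing model that our proofs use.

\subsection{Problem statement}

The price of an allocation $\ell$, and the best price that can be guaranteed with $N$ servers, are
\[
R(\ell)=\sup_{\lambda>0}\ \max_{|m|=L}\ \frac{\beta(\lambda,\ell)}{\beta(\lambda,m)},
\qquad
R_N=\sup_{\mu,L}\ \min_{|\ell|=L}R(\ell).
\]
Thus $\ell$ may depend on $\mu$ and $L$, while its competitor $m$ may also depend on~$\lambda$. Our question is the following.
\begin{quote}
How large is $R_N$, and which allocations achieve it?
\end{quote}
The uniform allocation, although optimal in heavy traffic, gives no guarantee. Already for $N=L=2$, letting $\lambda\to0$ in~\eqref{eq:G} shows that $R(1,1)\ge\mu_1/(2\mu_2)$, which is unbounded.

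\section{Performance analysis}\label{sec:performance}

\subsection{Normalization constant}

Let $E_k(z)=\sum_{j=0}^k z^j/j!$. Substituting $|x|!=\int_0^\infty t^{|x|}e^{-t}\,dt$ in~\eqref{eq:G} gives
\begin{equation}\label{eq:integral}
G(\lambda,\ell)=\int_0^\infty e^{-t}\prod_{i=1}^N E_{\ell_i}(\mu_it/\lambda)\,dt.
\end{equation}
For $a>0$, let $p_k(a)=e^{-a}a^k/k!$ and $F_k(a)=\sum_{j\le k}p_j(a)$. Recall that $k$ is a mode of this Poisson distribution if and only if $k\le a\le k+1$. For $q\in[0,1]$, define
\[
S_k(a,q)=\sum_{j=0}^k q^{k-j}p_j(a),
\qquad
D_k(a,q)=\log\frac{S_{k+1}(a,q)}{S_k(a,q)},
\qquad
r_k(a,q)=\sup_{m\in\N}\log\frac{S_m(a,q)}{S_k(a,q)}.
\]
These quantities are related to~\eqref{eq:integral} by
\begin{equation}\label{eq:ES}
E_k(a/q)=e^aq^{-k}S_k(a,q),\qquad 0<q\le1.
\end{equation}
We call $r_k(a,q)$ the \emph{regret} of giving $k$ slots to a server of \emph{size}~$a$. Its values at $q=0$ and $q=1$ are
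\[
u_k(a)=\log\frac{\max_m p_m(a)}{p_k(a)}
\qquad\text{and}\qquad
v_k(a)=-\log F_k(a).
\]
We extend $r_k$, $u_k$, and $v_k$ to real indices $y\ge0$ by linear interpolation. In particular, $r_y=r_k-(y-k)D_k$ for $y\in[k,k+1]$. The following lemma is proved in Appendix~\ref{app:poisson}. In it, $\Phi$ is the standard normal distribution function.

\begin{lemma}\label{lem:poisson}
Let $k\in\N$, $a>0$, and $q\in[0,1]$.
\begin{enumerate}[(a)]
\item $D_k(a,q)$ is nondecreasing in $a$ and in $q$, and $D_k(a,q)+\log(k+1)$ is nondecreasing in $k$. Moreover,
\[
\frac{a+q}{k+1}\le e^{D_k(a,q)}\le q+\frac a{k+1}.
\]
\item $u_y(a)$ and $v_y(a)$ are convex in $y$, and $v_k(a)$ is increasing and convex in $a$.
\item If $k\ge a-1$, then $u_k(a)\le(k+\frac12-a)^2/(2a)$.
\item $F_k(a)\ge\Phi\bigl(2\sqrt{k+1/2}-2\sqrt a\bigr)$.
\end{enumerate}
\end{lemma}

By part~(a), $S_m/S_k$ is nonincreasing in $q$ if $m\le k$ and nondecreasing in $q$ if $m\ge k$. Hence
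\begin{equation}\label{eq:sides}
\frac{S_m(a,q)}{S_k(a,q)}\le
\begin{cases}e^{u_k(a)}&\text{if }m\le k,\\ e^{v_k(a)}&\text{if }m\ge k.\end{cases}
\end{equation}
For the same reason, if $m\in\N$ and $f\in[0,1]$, then $(1-f)\log(S_m/S_k)+f\log(S_m/S_{k+1})$ is monotonic in~$q$. Taking the supremum over $m$ shows that the regret is largest at an endpoint:
\begin{equation}\label{eq:endpoints}
r_y(a,q)\le\max\{u_y(a),v_y(a)\},\qquad y\ge0.
\end{equation}

\subsection{Upper bound on the price}

When comparing $\ell$ with another allocation $m$, we call server~$i$ a \emph{receiver} if $m_i>\ell_i$ and a \emph{donor} if $m_i<\ell_i$. If $m\ne\ell$, there is at least one of each.

\begin{lemma}\label{lem:upper}
Let $s>0$ and $a_i=s\mu_i$. For all allocations $\ell$ and $m$ and all $z>0$,
\begin{equation}\label{eq:pointwise}
\prod_{i=1}^N\frac{E_{m_i}(\mu_iz)}{E_{\ell_i}(\mu_iz)}
\le\max\Biggl\{\prod_{i:\,m_i>\ell_i}e^{v_{\ell_i}(a_i)},\
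\sup_{0<q\le1}\prod_{i=1}^N\frac{S_{m_i}(a_i,q)}{S_{\ell_i}(a_i,q)}\Biggr\}.
\end{equation}
The right-hand side also bounds $\beta(\lambda,\ell)/\beta(\lambda,m)$ for every $\lambda>0$. In particular,
\begin{equation}\label{eq:upper}
\log R(\ell)\le\sup_{0\le q\le1}\sum_{i=1}^N r_{\ell_i}(a_i,q).
\end{equation}
\end{lemma}

\begin{proof}
If $z\le s$, the factor of a receiver is at most $e^{\mu_iz}/E_{\ell_i}(\mu_iz)=1/F_{\ell_i}(\mu_iz)\le1/F_{\ell_i}(a_i)$, and the other factors are at most one. If $z\ge s$, we apply~\eqref{eq:ES} with $q=s/z$. The powers of $q$ cancel because $|m|=|\ell|$. This proves~\eqref{eq:pointwise}. The other claims follow from~\eqref{eq:integral} and $v_k\ge0$.
\end{proof}

\subsection{Lower bound on the price}

For $a>0$ and $L\ge Na$, let $\mathcal C_L(a)$ be the cluster with $L$ slots and speeds
\[
\mu_1=1-(N-1)a/L,\qquad \mu_2=\dots=\mu_N=a/L.
\]
In these clusters, the regrets of all slow servers are incurred together.

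\begin{lemma}\label{lem:lower}
Fix $a>0$. For $k=(k_2,\dots,k_N)\in\N^{N-1}$, let
\[
W(k,a)=\max\Bigl\{\sum_{i=2}^Nu_{k_i}(a),\ \sum_{i=2}^Nv_{k_i}(a)\Bigr\}.
\]
\begin{enumerate}[(a)]
\item For fixed $k$, the allocation $\ell=(L-|k|,k)$ in $\mathcal C_L(a)$ satisfies $\liminf_{L\to\infty}\log R(\ell)\ge W(k,a)$.
\item $\log R_N\ge\inf_k W(k,a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\lambda\in(0,1)$. By~\eqref{eq:G}, $\lambda^LG(\lambda,\ell)=\sum_{n\le\ell}\lambda^{|n|}M(\ell-n)$. Each $M(\ell-n)$ is a multinomial probability, and for fixed $n$ it tends to $\prod_{i\ge2}p_{k_i-n_i}(a)$ as $L\to\infty$. Dominated convergence gives
\[
\lambda^LG(\lambda,\ell)\longrightarrow\frac1{1-\lambda}\prod_{i=2}^NS_{k_i}(a,\lambda).
\]
The same limit applies to a competitor with fixed $m_2,\dots,m_N$, so that
\[
\liminf_{L\to\infty}R(\ell)\ge\prod_{i=2}^N\frac{S_{m_i}(a,\lambda)}{S_{k_i}(a,\lambda)}.
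\]
Letting $\lambda\to0$ or $\lambda\to1$, and then taking the supremum over $m_2,\dots,m_N$, proves~(a).

For~(b), take an allocation $\ell$ of least price in each $\mathcal C_L(a)$. If $(\ell_2,\dots,\ell_N)$ remains bounded, it is constant along a subsequence and (a) applies. Otherwise the prices are unbounded, and there is nothing to prove. Indeed, $M(\ell)\le\binom L{\ell_i}(a/L)^{\ell_i}\le a^{\ell_i}/\ell_i!$ for $i\ge2$. Comparing $\ell$ with $(L,0,\dots,0)$ as $\lambda\to0$ then gives $R(\ell)\ge\mu_1^L\,\ell_i!/a^{\ell_i}$, and $\mu_1^L\to e^{-(N-1)a}$.
\end{proof}

\section{Proportional allocations}\label{sec:proportional}

An allocation $\ell$ is a \emph{D'Hondt allocation} if, for some $s>0$, we have $\ell_i\le s\mu_i\le\ell_i+1$ for all~$i$. It is a \emph{Sainte-Lagu\"e allocation} if, for some $s>0$, we have $|\ell_i-s\mu_i|\le\frac12$ for all~$i$. Both exist for all $\mu$ and $L$~\cite{BY82}. The D'Hondt allocations are the modes of the multinomial distribution~\cite{F64}, so they include the low-traffic optimum of~\cite{BC21}. Our first theorem shows that both methods have bounded price, and that the choice of rounding changes the base of the exponential.

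\begin{theorem}\label{theo:proportional}
For all speeds and every $L$, each D'Hondt allocation has price at most $e^{N-1}$, and each Sainte-Lagu\"e allocation has price at most $2^{N-1}$. For every $N\ge2$, neither constant can be reduced. Moreover, there are clusters in which $L\mu$ is an integer vector whose price is arbitrarily close to $2^{N-1}$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:upper} with the number $s$ that defines the allocation, and a competitor $m\ne\ell$.

\paragraph*{D'Hondt allocations}
Let $k\le a\le k+1$. Then $u_k(a)=0$, and $F_k(a)\ge F_k(k+1)\ge1/e$. The last inequality holds because $F_0(1)=e^{-1}$, $F_1(2)=3e^{-2}$, and, by Lemma~\ref{lem:poisson}(d), $F_k(k+1)\ge\Phi(2\sqrt{2.5}-2\sqrt3)>0.38$ for $k\ge2$. By~\eqref{eq:sides}, each receiver contributes a factor at most $e$ to either product on the right of~\eqref{eq:pointwise}, and the other servers contribute at most one. There are at most $N-1$ receivers.

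\paragraph*{Sainte-Lagu\"e allocations}
Let $|k-a|\le\frac12$. Lemma~\ref{lem:poisson}(d) gives $F_k(a)\ge\frac12$. Hence each receiver contributes at most~$2$ to either product, and the first product is at most $2^{N-1}$.

For a donor, $k\ge1$. Lemma~\ref{lem:poisson}(a) gives $D_j\ge0$ for $j\le k-2$, and $e^{D_{k-1}}\ge(k-\frac12+q)/k\ge\min\{1,\frac12+q\}$. A donor therefore contributes at most $\max\{1,2/(1+2q)\}$ to the second product. This settles the case $q\ge\frac12$.

Now let $q<\frac12$. Since $p_j\le p_k\le S_k$ for $j>k$, we have, for $n>k$,
\[
S_n=\sum_{j=k+1}^nq^{n-j}p_j+q^{n-k}S_k\le\frac{S_k}{1-q}\le(1+2q)S_k.
\]
Thus one receiver and one donor together contribute at most~$2$. Each of the other $N-2$ servers also contributes at most~$2$.

\paragraph*{Sharpness}
Fix $a<1$. For large $L$, $(L,0,\dots,0)$ is a D'Hondt allocation of $\mathcal C_L(a)$, with $s=L/\mu_1$. It is the only one, since giving a slot to a slow server would require $s\mu_1\ge L\mu_1/a>L$ and hence $\ell_1\ge L$. By Lemma~\ref{lem:lower}(a), the lower limit of its price is at least $e^{(N-1)a}$, and we let $a\to1$.

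Next, let $a=k$ be a positive integer. In $\mathcal C_L(k)$, the vector $L\mu$ is integer, so it is a Sainte-Lagu\"e allocation. The lower limit of its price is at least $F_k(k)^{-(N-1)}$, and $F_k(k)\to\frac12$ as $k\to\infty$ by the central limit theorem.
\end{proof}

When $L$ is much larger than $N$, a little extra capacity makes up for these factors. Multiplying all speeds by $\sigma$ has the same effect on the loss probability as dividing $\lambda$ by $\sigma$.

\begin{proposition}\label{prop:speed}
Let $\ell$ be a D'Hondt allocation and $\sigma=e^{2(N-1)/L}$. Then $\beta(\lambda/\sigma,\ell)\le\beta(\lambda,m)$ for every $\lambda>0$ and every allocation~$m$. If $N\le L$, there are speeds and a D'Hondt allocation for which this fails with any $\sigma<1+(N-1)/L$.
\end{proposition}

\begin{proof}
Keep $s$ and $a_i=s\mu_i$ as above, and write $z=s\tau$. The left-hand side of~\eqref{eq:pointwise} is at most $e^{(N-1)\min\{\tau,1\}}$. For $\tau\ge1$ this was just shown. For $\tau\le1$ it follows from the proof of Lemma~\ref{lem:upper}, because convexity and $v_k(0^+)=0$ give $v_{\ell_i}(a_i\tau)\le\tau v_{\ell_i}(a_i)\le\tau$.

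For $k\ge1$ and $w\ge k\tau$, the inequality $E_k(w)\le(1+w/k)E_{k-1}(w)$ gives
\[
\frac{d\log E_k(w)}{d\log w}=\frac{wE_{k-1}(w)}{E_k(w)}\ge\frac{kw}{k+w}\ge\frac k2\min\{\tau,1\}.
\]
Since $a_i\ge\ell_i$, replacing $z$ by $\sigma z$ multiplies $\prod_iE_{\ell_i}(\mu_iz)$ by at least $\sigma^{L\min\{\tau,1\}/2}=e^{(N-1)\min\{\tau,1\}}$. The first claim follows from~\eqref{eq:integral}.

For the second, take $\mu$ proportional to $(L,1,\dots,1)$, $\ell=(L,0,\dots,0)$, and an allocation $m$ with no zero component. As $\lambda\to\infty$, we have $G(\lambda/\sigma,\ell)=1+\sigma\mu_1/\lambda+O(\lambda^{-2})$ and $G(\lambda,m)=1+1/\lambda+O(\lambda^{-2})$. Hence $\sigma\ge1/\mu_1=1+(N-1)/L$ is necessary.
\end{proof}

\section{Best rule for two servers}\label{sec:two}

To beat the factor~$2$, the slow server must sometimes receive more than its proportional share. The next theorem says how much more. Let $\Omega=0.56714\ldots$ be the solution of $\Omega=e^{-\Omega}$.

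\begin{theorem}\label{theo:two}
Let $N=2$ and $b_j=\binom Lj\mu_1^{L-j}\mu_2^j$. Let $k$ be the largest integer such that $k\le L/2$ and $b_k\ge\Omega\max_jb_j$. Then $R(L-k,k)\le1/\Omega$. No rule has a better worst-case price, that is, $R_2=1/\Omega$.
\end{theorem}

\begin{proof}
We have $v_0(\Omega)=\Omega$, and $u_j(\Omega)\ge u_1(\Omega)=\log(1/\Omega)=\Omega$ for $j\ge1$. Lemma~\ref{lem:lower}(b) therefore gives $R_2\ge e^\Omega=1/\Omega$.

We turn to the upper bound. Since $\mu_2\le\mu_1$, the sequence $(b_j)$ has a mode $j^*\le L/2$. So $k$ exists and $k\ge j^*$. Let $H_j(z)=E_{L-j}(\mu_1z)E_j(\mu_2z)$. By~\eqref{eq:integral}, it suffices to prove that $H_m\le H_k/\Omega$ on $(0,\infty)$ for every $m\in\{0,\dots,L\}$.

For $n\ge1$, let $Q_n=E_n/E_{n-1}$. By~\eqref{eq:ES}, $qQ_n(z/q)=e^{D_{n-1}(z,q)}$. Lemma~\ref{lem:poisson}(a) thus shows that $Q_n$ is nondecreasing and that $Q_n(cz)\le\max\{1,c\}Q_n(z)$ for $c>0$. Also, $Q_n(nz)$ is nonincreasing in $n$, because
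\[
\frac1{Q_n(nz)-1}=\sum_{h=1}^nz^{-h}\prod_{i=0}^{h-1}\Bigl(1-\frac in\Bigr).
\]
For $1\le j\le L$, we write $n=L-j+1$, so that $H_{j-1}(z)/H_j(z)=Q_n(\mu_1z)/Q_j(\mu_2z)$.

\paragraph*{Case 1 ($m<k$)}
For $1\le j\le k$ we have $n\ge j$, and hence
\[
\frac{H_{j-1}(z)}{H_j(z)}\le\frac{Q_j(j\mu_1z/n)}{Q_j(\mu_2z)}
\le\max\Bigl\{1,\frac{j\mu_1}{n\mu_2}\Bigr\}=\max\Bigl\{1,\frac{b_{j-1}}{b_j}\Bigr\}.
\]
We multiply over $j=m+1,\dots,k$. As $(b_j)$ is unimodal, this gives $H_m/H_k\le b_{j^*}/b_k\le1/\Omega$.

\paragraph*{Case 2 ($m>k$ and $k=\lfloor L/2\rfloor$)}
For $j>k$ we have $n\le j$, so $Q_j(\mu_2z)\le Q_n(n\mu_2z/j)\le Q_n(\mu_1z)$. Hence $H_j\le H_{j-1}$, and $H_m\le H_k$.

\paragraph*{Case 3 ($m>k$ and $k<\lfloor L/2\rfloor$)}
Apply Lemma~\ref{lem:upper} with $s=(L-k)/\mu_1$, so that $a_1=L-k$, and write $a=a_2$. Server~1 is the donor, and $u_{L-k}(a_1)=0$. By~\eqref{eq:sides}, $H_m/H_k\le1/F_k(a)$. It remains to show that $F_k(a)\ge\Omega$.

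As a function of $j$, $b_j$ is proportional to $p_{L-j}(a_1)p_j(a)$, and the first factor is maximal at $j=k+1$. The maximality of $k$ therefore gives
\[
\frac{p_{j^*}(a)}{p_{k+1}(a)}\ge\frac{b_{j^*}}{b_{k+1}}>\frac1\Omega=e^\Omega.
\]
Thus $u_{k+1}(a)>\Omega$, and $a<k+1$ because $j^*\le k$. If $k=0$, this means that $a<\Omega$, so $F_0(a)=e^{-a}>\Omega$.

If $k\ge1$, Lemma~\ref{lem:poisson}(c) and $\sqrt{2\Omega}>1.06$ give $k+\frac12>a+1.06\sqrt a-1$. When $\sqrt a\ge1.135$, the right-hand side is at least $(\sqrt a+0.085)^2$. When $\sqrt a<1.135$, we have $k+\frac12\ge\frac32>(\sqrt a+0.085)^2$ directly. In both situations, Lemma~\ref{lem:poisson}(d) yields $F_k(a)\ge\Phi(0.17)>0.5674>\Omega$.
\end{proof}

\begin{remark}
Consider the example of~\cite[Figure~3]{BC21}, where $L=20$ and $\mu=(0.9,0.1)$. The uniform allocation has price at least $b_2/b_{10}>44\,000$. Theorem~\ref{theo:two} selects $(17,3)$. Its price is exactly $b_2/b_3=1.5$, by the proof above, the bound $1/F_3(17/9)<1.15$, and the limit $\lambda\to0$. Lemma~\ref{lem:upper} with $s=20$, together with Case~1, gives $R(18,2)\le1/F_2(2)<1.48$. So the rule is optimal in the worst case, but need not minimize the price in each cluster.
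\end{remark}

\section{Extension to more than two servers}\label{sec:general}

One might expect $R_N=\Omega^{-(N-1)}$. The true growth rate is smaller. With several slow servers, we can give a slot to some and withhold it from others, and these two kinds of error are costly at different arrival rates. Define
\begin{equation}\label{eq:gamma}
\kappa=\max_{0<a<1}\frac{a\log(1/a)}{\log(1+1/a)}\approx0.3175,
\qquad\gamma=e^\kappa\approx1.374.
\end{equation}
The only numerical fact about $\kappa$ that we use is $\kappa>0.317$, which follows by taking $a=0.54$.

Our rule gives a server of size $a$ approximately
\begin{equation}\label{eq:target}
y(a)=\begin{cases}
a/\log(1+1/a)&\text{if }0<a<0.8,\\
5a/4&\text{if }0.8\le a<4,\\
a+\frac34\sqrt a-\frac12&\text{if }4\le a<121,\\
\lfloor a+\frac34\sqrt a\rfloor&\text{if }a\ge121
\end{cases}
\end{equation}
slots. This function is nondecreasing and right-continuous, and it goes from $0$ to $\infty$. Let $Y(a)=[y(a^-),y(a)]$, where $y(a^-)$ is the left limit. The rule has two steps.
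\begin{enumerate}
\item Let $s$ be the smallest number such that $\sum_iy(s\mu_i)\ge L$, and let $a_i=s\mu_i$. Choose $\theta\in[0,1]$ so that the numbers $y_i=(1-\theta)y(a_i^-)+\theta y(a_i)$ sum to $L$. Then $y_i\in Y(a_i)$ and $y_1\ge\dots\ge y_N>0$.
\item Define $\ell$ by $\ell_1+\dots+\ell_i=\lceil y_1+\dots+y_i\rceil$ for $i=1,\dots,N$.
\end{enumerate}

\begin{theorem}\label{theo:general}
For every $N\ge2$,
\[
\gamma^{N-1}\le R_N\le250\,\gamma^N.
\]
For all speeds and every $L$, the allocation defined above has price at most $250\,\gamma^N$.
\end{theorem}

The upper bound relies on the following proposition, proved in Appendix~\ref{app:target}.

\begin{proposition}\label{prop:target}
For every $a>0$ and $y\in Y(a)$, we have $u_y(a)\le\kappa$ and $v_y(a)\le\kappa$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{theo:general}]
We prove the two bounds in turn.

\paragraph*{Lower bound}
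Let $a$ attain the maximum in~\eqref{eq:gamma}, and let $\alpha=\log(1/a)/\log(1+1/a)\in(0,1)$. Since $a<1$,
\begin{equation}\label{eq:small}
u_0(a)=0,\qquad u_1(a)=\log(1/a),\qquad v_0(a)=a,\qquad v_1(a)=a-\log(1+a).
\end{equation}
The sequence $w_k=(1-\alpha)u_k(a)+\alpha v_k(a)$ therefore satisfies $w_0=w_1=\alpha a=\kappa$. It is convex by Lemma~\ref{lem:poisson}(b), so all its terms are at least $\kappa$. Hence $W(k,a)\ge\sum_{i\ge2}w_{k_i}\ge(N-1)\kappa$ for every $k\in\N^{N-1}$, and Lemma~\ref{lem:lower}(b) applies.

\paragraph*{Upper bound}
Fix $q\in[0,1]$. By~\eqref{eq:endpoints} and Proposition~\ref{prop:target}, $r_y(a_i,q)\le\kappa$ for all $y\in Y(a_i)$. In view of~\eqref{eq:upper}, it remains to bound the effect of rounding. Let $\varepsilon_i=\sum_{h\le i}(\ell_h-y_h)$. Then $\varepsilon_i\in[0,1)$ and $\varepsilon_0=\varepsilon_N=0$. Since $\ell_i-y_i=\varepsilon_i-\varepsilon_{i-1}$, we have $\ell_i\in\{\lfloor y_i\rfloor,\lceil y_i\rceil\}$.

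If $a_i>121$, the endpoints of $Y(a_i)$ are integers. So $\ell_i\in Y(a_i)$ and $r_{\ell_i}(a_i,q)\le\kappa$. The remaining servers, if any, are $i=j,\dots,N$ for some $j$. For them, let $k_i=\lceil y_i\rceil-1\le128$ and $d_i=D_{k_i}(a_i,q)$. Both $y_i$ and $\ell_i$ lie in $[k_i,k_i+1]$, so summation by parts gives
\begin{equation}\label{eq:abel}
\sum_{i=j}^N\bigl(r_{\ell_i}(a_i,q)-r_{y_i}(a_i,q)\bigr)
=\sum_{i=j}^N(\varepsilon_{i-1}-\varepsilon_i)d_i
=\varepsilon_{j-1}d_j+\sum_{i=j}^{N-1}\varepsilon_i(d_{i+1}-d_i).
\end{equation}
As $a_{i+1}\le a_i$ and $k_{i+1}\le k_i$, Lemma~\ref{lem:poisson}(a) yields
\[
d_j\le\log\Bigl(1+\frac{a_j}{k_j+1}\Bigr),
\qquad
d_{i+1}-d_i\le D_{k_{i+1}}(a_i,q)-D_{k_i}(a_i,q)\le\log\frac{k_i+1}{k_{i+1}+1}.
\]
These upper bounds are nonnegative, and the second one telescopes. Hence~\eqref{eq:abel} is at most $\log(k_j+1+a_j)\le\log250$. We conclude that $\sum_ir_{\ell_i}(a_i,q)\le N\kappa+\log250$ for every $q$.
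\end{proof}

\begin{remark}
The constant $\gamma$ is determined by servers whose proportional share is about half a slot. Only the first line of~\eqref{eq:target} is tight. The other lines were chosen for ease of verification, and we did not optimize the factor~$250$. The last step of the proof shows that it can be replaced by $\lceil y_1\rceil+a_1$ when this is smaller.
\end{remark}

\section{Conclusion}\label{sec:ccl}

Although the optimal allocation changes with the arrival rate, one allocation keeps the loss probability within a factor of the optimum that depends only on the number of servers. We found this factor for two proportional rules, identified the best possible factor for two servers, and determined its exponential growth rate in general. The exact value of $R_N$ for $N\ge3$ remains open. It would also be useful to know how much the price falls when the ratio between the largest and smallest speeds is bounded, and whether similar guarantees hold for the mean response time.

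\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:poisson}}\label{app:poisson}

\paragraph*{Part (a)}
We have $e^{D_k}=q+p_{k+1}/S_k$. This is nondecreasing in $a$, because $p_j/p_{k+1}$ decreases in $a$ for each $j\le k$. It is at most $q+a/(k+1)$, because $S_k\ge p_k$.

The coefficients of $q^n$ in $S_{k+1}$ and $S_k$ are $A_n=p_{k+1-n}$ and $B_n=p_{k-n}$, with $B_{k+1}=0$. The ratio $B_n/A_n=(k+1-n)/a$ decreases in $n$. The derivative of $S_{k+1}/S_k$ with respect to $q$ has numerator $\sum_{n>h}(n-h)(A_nB_h-A_hB_n)q^{n+h-1}$, which is therefore nonnegative.

Finally, the binomial formula gives $k!\,e^aS_k(a,q)=\int_0^\infty(a+qt)^ke^{-t}\,dt$. This sequence is log-convex in $k$ by the Cauchy--Schwarz inequality. Hence $(k+1)e^{D_k}$ is nondecreasing in $k$, and its value at $k=0$ is $a+q$.

\paragraph*{Part (b)}
The ratio $p_{k+1}/p_k=a/(k+1)$ decreases in $k$. So does $F_{k+1}/F_k=1+p_{k+1}/F_k$, since $F_k/p_{k+1}=\sum_{n=1}^{k+1}a^{-n}(k+1)!/(k+1-n)!$ increases in $k$. This proves convexity in~$y$. Next, $F_k(a)=\mathbb P(X>a)$, where $X$ has density $p_k(t)$ on $(0,\infty)$. Thus $v_k'(a)=p_k(a)/F_k(a)$, which is positive and nondecreasing in~$a$.

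\paragraph*{Part (c)}
If $k\ge a-1$, there is a mode $m\le k$, and
\[
u_k(a)=\sum_{j=m+1}^k\log\frac ja\le\sum_{j=m+1}^k\frac{j-a}a
=\frac{(k+\frac12-a)^2-(m+\frac12-a)^2}{2a}.
\]

\paragraph*{Part (d)}
Let $c=2\sqrt{k+1/2}$, and let $X$ be as in part~(b). The density of $2\sqrt X$ is proportional to $t^{c^2/2}e^{-t^2/4}$ for $t>0$. Its ratio to the normal density with mean $c$ and unit variance vanishes for $t\le0$. For $t>0$, this ratio has logarithmic derivative
\[
\frac{c^2}{2t}-\frac t2+t-c=\frac{(t-c)^2}{2t}\ge0.
\]
So $2\sqrt X$ stochastically dominates this normal distribution, and $F_k(a)=\mathbb P(2\sqrt X>2\sqrt a)\ge\Phi(c-2\sqrt a)$.\qed

\section{Proof of Proposition~\ref{prop:target}}\label{app:target}

The functions $u_y(a)$ and $v_y(a)$ are jointly continuous, and convex in $y$. It therefore suffices to treat $y=y(a)$. We write $y=k+f$ with $k\in\N$ and $f\in[0,1)$.

\paragraph*{Case 1 ($a<0.8$)}
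Here $y<0.8/\log2.25<1$. By~\eqref{eq:small},
\[
u_y(a)=v_y(a)=\frac{a\log(1/a)}{\log(1+1/a)}\le\kappa.
\]

\paragraph*{Case 2 ($0.8\le a<4$)}
Here $a=0.8(k+f)$ with $1\le k\le4$, so $k-1<a<k+1$. Hence
\[
u_y(a)=\max\{0,\log(k/a)\}+f\log((k+1)/a).
\]
Let $c=\log\frac54$ and $d=\log(1+1/k)\in[c,\log2]$. By concavity, $\log(1+f/k)\ge fd$, so $\log(k/a)\le c-fd$. It follows that
\[
u_y(a)\le\max\{0,c-fd\}+fc+f(1-f)d.
\]
If $fd\le c$, the right-hand side equals $c+fc-f^2d\le c(1+f-f^2)\le\frac54c<0.28$. Otherwise, it is at most $f(c+(1-f)\log2)\le(c+\log2)^2/(4\log2)<0.303$.

For $v_y$, let $t_j=0.8j$, so that $a=(1-f)t_k+ft_{k+1}$. Convexity of $v_k$ and $v_{k+1}$ in $a$ gives
\[
v_y(a)\le(1-f)^2v_k(t_k)+f(1-f)\bigl(v_k(t_{k+1})+v_{k+1}(t_k)\bigr)+f^2v_{k+1}(t_{k+1}).
\]
The Poisson probabilities involved, rounded down, are as follows.
\[
\begin{array}{c|ccccc}
j&1&2&3&4&5\\\hline
F_j(t_j)&0.808&0.783&0.778&0.780&0.785\\
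F_j(t_{j+1})&0.524&0.569&0.602&0.628&\\
F_{j+1}(t_j)&0.952&0.921&0.904&0.894&
\end{array}
\]
The entries of the first row exceed $0.77$, and the product of the other two entries in each column exceeds $0.49$. Since $-\log0.77<0.262$ and $-\log0.49<0.714$,
\[
v_y(a)\le0.262+f(1-f)(0.714-2\times0.262)<0.31.
\]

\paragraph*{Case 3 ($4\le a<121$)}
Here $k\ge5$ and $k\ge a$. Interpolating Lemma~\ref{lem:poisson}(c) between $k$ and $k+1$ gives
\[
u_y(a)\le\frac{(y+\frac12-a)^2+f(1-f)}{2a}\le\frac9{32}+\frac1{8a}\le\frac5{16}<\kappa.
\]
For $v_y$, let $z(t)=2\sqrt{t+1/2}-2\sqrt a$ and $h=-\log\Phi$. The function $h$ is decreasing. It satisfies $h''\le1$, because $1-h''(x)$ is the variance of a standard normal variable conditioned to be at most~$x$. We have
\[
z(y)=\frac{3/2}{1+\sqrt{1+3/(4\sqrt a)}}\ge\frac{3/2}{1+\sqrt{11/8}}>0.69.
\]
On $[k,k+1]$, we have $0<z'\le5.5^{-1/2}$ and $|z''|\le\frac12\,5.5^{-3/2}<0.04$. Hence $\bar z=(1-f)z(k)+fz(k+1)$ satisfies $\bar z\ge z(y)-0.04/8>0.68$. By Lemma~\ref{lem:poisson}(d), Taylor's formula at $\bar z$, and $\Phi(0.68)>\frac34$,
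\[
v_y(a)\le(1-f)h(z(k))+fh(z(k+1))
\le h(\bar z)+\frac{(z(k+1)-z(k))^2}8
\le\log\frac43+\frac1{44}<0.311.
\]

\paragraph*{Case 4 ($a\ge121$)}
Here $y=k$ and $|k+\frac12-a-\frac34\sqrt a|\le\frac12$. Lemma~\ref{lem:poisson}(c) gives
\[
u_k(a)\le\frac12\Bigl(\frac34+\frac1{22}\Bigr)^2=\frac{1225}{3872}<0.317.
\]
Since $\sqrt a\ge11$, we also have $k+\frac12\ge a+\frac34\sqrt a-\frac12\ge(\sqrt a+0.34)^2$. Lemma~\ref{lem:poisson}(d) then gives $v_k(a)\le-\log\Phi(0.68)<\log\frac43<\kappa$.\qed

\end{document}
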